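# An LP-Newton method for general piecewise smooth constrained equations: B-stationarity without regularity assumptions, and quadratic convergence under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Herrich, Izmailov, Scheck and Solodov globalized the LP-Newton method for piecewise smooth equations on a polyhedron so that its accumulation points are B-stationary for the residual. Their theorem needs a majorization property of the selection mappings, a Slater condition, second derivatives, and a second-order condition at the accumulation point. We give a deterministic modification of the method, again with linear programs as subproblems, for which all four assumptions can be dropped. If the selections have locally Lipschitz-continuous derivatives, we prove three further results. For bounded iterates, approximate B-stationarity is reached in $O(\varepsilon^{-2})$ iterations. For analytic or semialgebraic selections, the iterates converge whenever they have an accumulation point. With a suitable choice of one parameter, convergence is Q-quadratic near any solution at which the residual provides a Lipschitzian error bound, and no error bound for the individual selections is needed. An iteration may require many linear programs, exponentially many in the absence of the majorization property.

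**Keywords** Constrained equation · Continuous selection · LP-Newton method · B-stationarity · Error bound · Iteration complexity

**Mathematics Subject Classification** 90C33 · 49M15 · 65K05 · 49J52

## 1 Introduction

We study the constrained equation

$$F(z)=0,\quad z\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is a nonempty polyhedron and $F:\mathbb R^n\to\mathbb R^m$ is a $PC^1$-mapping. Thus $F$ is continuous, and $F(z)\in\{F^1(z),\dots,F^q(z)\}$ for all $z$, with given continuously differentiable selection mappings $F^p:\mathbb R^n\to\mathbb R^m$.

The symbol $\|\cdot\|$ denotes the infinity norm and the operator norms induced by it, and $B(z,r)$ is the corresponding closed ball. Let $Z$ be the solution set of (1.1), and put

$$f(z):=\|F(z)\|,\qquad f_p(z):=\|F^p(z)\|,\qquad \mathcal A(z):=\{p\mid F^p(z)=F(z)\}.$$

The residual $f$ is locally Lipschitz-continuous and directionally differentiable [19, Sect. 4.1]. A point $\bar z\in\Omega$ is called *B-stationary* if

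$$f'(\bar z;\zeta)\ge 0\quad\text{for all }\zeta\in T_\Omega(\bar z), \tag{1.2}$$

where $T_\Omega(\bar z)$ is the cone of feasible directions. Every solution of (1.1) is B-stationary.

At $z\in\Omega\setminus Z$, the LP-Newton method of Facchinei, Fischer and Herrich [7] takes $G(z)=(F^p)'(z)$ for some $p\in\mathcal A(z)$. Its step $\zeta$ comes from the linear program (LP)

$$\begin{aligned}
&\text{minimize } &&\gamma\\
&\text{subject to } &&\|F(z)+G(z)\zeta\|\le\gamma f(z)^2,\quad \|\zeta\|\le\gamma f(z),\quad z+\zeta\in\Omega,
\end{aligned} \tag{1.3}$$

whose optimal value we denote by $\gamma(z)$. A linesearch globalization was given in [10] under the majorization condition

$$f(z)\le f_p(z)\quad\text{for all }p\in\{1,\dots,q\}\text{ and all }z\in\Omega. \tag{1.4}$$

This condition holds for suitable reformulations of complementarity systems, but fails for a mapping as simple as $F(u,v)=1+2|u|-v$ on $\mathbb R^2$. Accumulation points in [10] are stationary for only one of the active selections.

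Fischer, Herrich, Izmailov, Scheck and Solodov [8] added a procedure for switching between selections. Their main theorem yields B-stationarity of an accumulation point under (1.4) and $\operatorname{int}\Omega\ne\emptyset$, provided that the active selections are twice differentiable there, have Lipschitz-continuous derivatives, and satisfy a second-order condition. Their quadratic rate near $\bar z\in Z$ uses (1.4), boundedness of $\gamma(\cdot)$ from above, and the case $\nu=1$ of the error bound

$$\operatorname{dist}(z,Z)\le\kappa f(z)^\nu\quad\text{for all }z\in\Omega\text{ near }\bar z, \tag{1.5}$$

where $\kappa>0$.

We propose a different escape procedure, Algorithm 4.1, and prove the following.

1. For every $PC^1$-mapping and every polyhedron, the algorithm either stops at a B-stationary point or generates a sequence all of whose accumulation points are B-stationary (Theorem 4.1).
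2. If the selections have locally Lipschitz-continuous derivatives and the iterates stay in a compact set, approximate B-stationarity is reached in $O(\varepsilon^{-2})$ iterations (Theorem 4.2).
3. If the selections are analytic or semialgebraic, with locally Lipschitz-continuous derivatives, then a sequence of iterates with an accumulation point has finite length and converges (Theorem 4.3).
4. If the selections active at $\bar z\in Z$ have Lipschitz-continuous derivatives, then (1.5) with $\nu=1$ suffices for local Q-quadratic convergence, when the parameter $\tau$ of the algorithm equals 2. For $\nu\in(3/4,1)$ the residuals converge superlinearly (Theorem 4.4).

The construction rests on the fact that a version of (1.4) always holds, up to a higher-order error, once the selections are replaced by suitable finite sets of their signed components. Each such set gives an LP of the same type as (1.3). The cost is a larger number of LPs per iteration; see Remark 4.1.

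We now relate these results to other work. Becher, Fernández and Ramos [2] combine the LP-Newton subproblem with a trust region and allow Hölderian error bounds. Piecewise Newton and Gauss–Newton methods are globalized in [4]. Fast local convergence of LP-Newton and Levenberg–Marquardt methods is obtained in [9, 14] from error bounds for the individual active selections. These methods linearize a selection active at the current point. Example 2.2 shows that, for the LP-Newton step, this is not enough for superlinear convergence under (1.5) alone. Newton methods with piecewise linear models, such as that of [18], use an explicit representation of $F$ by smooth operations and absolute values. We need no such representation.

Concerning B-stationarity, the most general result known to us is due to Greenstein and Hallak [11]. They show that adding one random exploration step to each iteration of any feasible method makes all accumulation points directionally stationary almost surely. This holds for any locally Lipschitz-continuous, directionally differentiable objective that is bounded below on a closed convex set. An almost sure counterpart of the asymptotic conclusion in item 1 is therefore already available, at a lower cost per iteration. The rates in [11], however, concern the measure used by the base method, or Goldstein stationarity. Finite-time directional guarantees for smooth-minus-convex objectives are given in [12], and randomized LP-based methods for linear and quadratic programs with complementarity constraints in [13]. These works do not cover items 2–4 for general $PC^1$-equations.

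Several ingredients are borrowed. Examining nearly active pieces is the idea of [8] and of Pang, Razaviyayn and Alvarado [17]. Resetting a trust-region radius at every iteration to obtain B-stationarity appears in [15]. Linearized inequalities replace linearized equations in the polyhedral Newton-min method [6]. Lemma 3.1, our main tool, is a nonlinear version of the classical max–min representation of piecewise affine functions [16, 19]. The proof of Theorem 4.3 follows the Łojasiewicz technique of [1], applied at an auxiliary point close to the iterate, in the spirit of [5].

Section 2 gives three examples of the limitations of the method in [8]. Section 3 introduces the new subproblems and estimates their steps. Section 4 contains the algorithm and its analysis.

## 2 The existing globalization and its limitations

Let $\Delta(z):=-f(z)(1-\gamma(z)f(z))$ and $\sigma,\theta\in(0,1)$. The algorithm of [10] solves (1.3) and moves to $z+\alpha\zeta$, where $\alpha$ is the largest of $1,\theta,\theta^2,\dots$ with

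$$f(z+\alpha\zeta)\le f(z)+\sigma\alpha\Delta(z). \tag{2.1}$$

Under (1.4), each of its accumulation points is stationary on $\Omega$ for at least one active $f_p$ [10, Theorem 4.1].

The algorithm of [8] can depart from this iteration only if $\Delta(z)/f(z)\ge-\delta_0$ and another selection $F^p$ satisfies

$$\|F^p(z)-F(z)\|\le\rho(|\Delta(z)|). \tag{2.2}$$

Here $\delta_0$ is a parameter and $\rho$ is an identification function. We take $\delta_0\in(0,1)$, as in [8, Theorem 4.3], and $\rho(t)=\sqrt t$, as in [8, Example 4.1].

The first example shows that the second-order condition cannot simply be deleted from the theorem in [8].

*Example 2.1* Let $z=(u,v)$, $\Omega:=[-1,1]\times[0,1]$, and

$$F:=\min\{F^1,F^2\},\qquad F^1(z):=1+u^6+v,\qquad F^2(z):=1+u^2-v.$$

Both selections are nonnegative on $\Omega$, so (1.4) holds. At $z=(u,0)$ with $0<|u|\le1/8$, only $F^1$ is active. With $a:=6|u|^5$, the unique solution of (1.3) is

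$$\gamma=\frac1{f(z)+a},\qquad \zeta=\Big(-\frac{f(z)\operatorname{sign}u}{f(z)+a},\,0\Big).$$

Hence $-a\le\Delta(z)<0$, and

$$\sqrt{|\Delta(z)|}\le\tfrac{\sqrt3}{2}u^2<u^2-u^6=F^2(z)-F(z).$$

Thus (2.2) fails for $p=2$, and the next iterate is $(u^+,0)$ with $|u^+|<|u|$.

Let $\theta$ be rational and $u$ transcendental. Then $u^+$ is the value at $u$ of a nonconstant rational function with rational coefficients. It is therefore transcendental, and in particular nonzero. The algorithms of [8] and [10] thus generate the same infinite sequence. By the result from [10] quoted above, this sequence converges to the origin. The origin is not B-stationary, since $f'(0;(0,1))=-1$.

The second example concerns the rate of convergence.

*Example 2.2* Let $\Omega:=\mathbb R\times\mathbb R_+$ and

$$F(u,v):=\min\{u^2+v,\ 2|v-u^2|\},$$

with selections $u^2+v$ and $\pm2(v-u^2)$. Condition (1.4) holds, and $Z=\{(u,v)\mid v=u^2\}$. On $\Omega$ we have $\operatorname{dist}(z,Z)\le|v-u^2|\le f(z)$, so (1.5) holds with $\nu=1$.

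At $z=(u,0)$ with $u>0$, only the first selection is active, and (1.3) gives

$$\zeta=\Big(-\frac u{2+u},\,0\Big),\qquad \frac{\Delta(z)}{f(z)}=-\frac2{2+u}.$$

For small $u$ the last ratio is below $-\delta_0$, so no other selection is tried. The next iterate is $(u^+,0)$ with $u/2<u^+<u$. The iterates converge to the origin, but not superlinearly. Adding a constraint $\|\zeta\|\le r$ to (1.3) can only shorten this step.

Without (1.4), the iteration need not be defined.

*Example 2.3* Let $F(u,v):=1+2|u|-v$ and $\Omega:=\mathbb R^2$. At $z=0$, subproblem (1.3) gives $\zeta=(\pm1/4,1/4)$, the sign depending on the selection, and $\Delta(0)=-3/4$. In both cases $f(\alpha\zeta)=1+\alpha/4$, so (2.1) fails for all $\alpha>0$. Yet $(0,1)$ is a direction of descent.

## 3 Majorization results

We begin with a scalar inequality.

**Lemma 3.1** *Let $g_1,\dots,g_N$ be real functions, continuously differentiable near a segment $[x,y]$, and let $\varphi$ be a continuous selection of them on $[x,y]$. Let $\omega$ be a nondecreasing function such that $\|g_j'(w)-g_j'(w')\|\le\omega(\|w-w'\|)$ for all $w,w'\in[x,y]$ and all $j$. Then there is an index $j$ with*

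$$g_j(x)\le\varphi(x)\quad\text{and}\quad \varphi(y)\le g_j(y)+N\omega(\|y-x\|)\|y-x\|.$$

*If $\omega(t)=Lt$, the last term can be replaced by $L\|y-x\|^2$.*

*Proof* Put $h:=\|y-x\|$, $w(t):=x+t(y-x)$, and

$$c_j:=g_j(x)-\varphi(x),\qquad a_j(t):=\int_0^1 g_j'(w(\xi t))(y-x)\,d\xi .$$

For $t,t'\in[0,1]$ we have $|a_j(t)-a_j(t')|\le\omega(h)h$. If $\omega(t)=Lt$, we also have $|a_j(t)-a_j(t')|\le Lh^2|t-t'|/2$.

Call $j$ active at $t$ if $g_j(w(t))=\varphi(w(t))$. The set of such $t$ is closed. If $j$ is active at $t>0$, then

$$s(t):=\frac{\varphi(w(t))-\varphi(x)}t=\frac{c_j}t+a_j(t). \tag{3.1}$$

Let $I:=\{j\mid c_j\le0\}$. Let $t_0$ be the largest $t\in[0,1]$ at which an index from $I$ is active, and let $j_0\in I$ be active at $t_0$. Only indices with $c_j=0$ can be active near $0$, so $t_0>0$.

Suppose that $t_{i-1}<1$ has been defined. Choose an index $j_i$ that is active along a sequence strictly decreasing to $t_{i-1}$, and let $t_i$ be the largest $t\in[0,1]$ at which $j_i$ is active. Then $t_i>t_{i-1}$, the index $j_i$ is active at both $t_{i-1}$ and $t_i$, and $j_i\notin I$. No index is chosen twice. The construction therefore ends with $t_l=1$ for some $0\le l\le N-1$.

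Since $c_{j_i}>0$ for $i\ge1$, formula (3.1) gives

$$s(t_i)-s(t_{i-1})\le a_{j_i}(t_i)-a_{j_i}(t_{i-1}),\qquad i=1,\dots,l.$$

Since $c_{j_0}\le0$ and $t_0\le1$, it also gives

$$s(t_0)\le c_{j_0}+a_{j_0}(t_0)=g_{j_0}(y)-\varphi(x)+a_{j_0}(t_0)-a_{j_0}(1).$$

Adding these inequalities and using $s(1)=\varphi(y)-\varphi(x)$, we obtain

$$\varphi(y)-g_{j_0}(y)\le a_{j_0}(t_0)-a_{j_0}(1)+\sum_{i=1}^l\big(a_{j_i}(t_i)-a_{j_i}(t_{i-1})\big).$$

The right-hand side is at most $N\omega(h)h$. If $\omega(t)=Lt$, it is at most $Lh^2(1-t_0)$. □

Fix $\delta>0$. For $z\in\Omega\setminus Z$ and $i=1,\dots,m$, define

$$\mathcal A_\delta(z):=\big\{p\ \big|\ \|F^p(z)-F(z)\|\le\delta\sqrt{f(z)}\big\},\qquad \mathcal G_i(z):=\{F_i^p\mid p\in\mathcal A_\delta(z)\}.$$

Unlike the tolerance in (2.2), this one stays away from zero near any point that is not a solution. The set $\mathcal G_i(z)$ consists of functions, and $q_i(z)$ denotes the number of its distinct elements.

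A *bundle* is a nonempty set $S$ of functions of the form $\pm F_i^p$. We write $f_S:=\max_{g\in S}g$. The family $\mathcal S(z)$ of bundles to be examined at $z$ is given by one of two rules.

**(S1)** In general, $\mathcal S(z)$ consists of all bundles

$$S=\bigcup_{i=1}^m\big(U_i\cup\{-g\mid g\in V_i\}\big)\quad\text{with}\quad U_i\cup V_i=\mathcal G_i(z),\quad U_i\cap V_i\ne\emptyset .$$

**(S2)** If (1.4) holds, one may instead take only the bundles $\{\pm F_1^p,\dots,\pm F_m^p\}$ with $p\in\mathcal A_\delta(z)$.

All results below hold for either rule, with the understanding that (S2) is used only under (1.4).

For $S\in\mathcal S(z)$ and $r>0$, consider the LP

$$\begin{aligned}
&\text{minimize } &&\gamma\\
&\text{subject to } &&g(z)+g'(z)\zeta\le\gamma f(z)^2\quad\text{for all } g\in S,\\
& &&\|\zeta\|\le\gamma f(z),\quad\|\zeta\|\le r,\quad z+\zeta\in\Omega.
\end{aligned} \tag{3.2}$$

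Suppressing the dependence on $z$, put

$$\ell_S(\zeta):=\max_{g\in S}\big(g(z)+g'(z)\zeta\big),$$

$$\mu_S(\zeta):=\max\{\ell_S(\zeta),\,f(z)\|\zeta\|\},\qquad \mu(\zeta):=\max\{f(z+\zeta),\,f(z)\|\zeta\|\}.$$

Problem (3.2) amounts to minimizing $\mu_S$ on the nonempty compact set $(\Omega-z)\cap B(0,r)$, so it is solvable. For each $S\in\mathcal S(z)$, let $\zeta^S$ be an arbitrary minimizer. We call these vectors the *trial steps of radius $r$*. A *best* trial step is one with the smallest value of $\mu$.

The following quantities are used only in the analysis. Let $K\subset\Omega$ be compact, and put $K':=K+B(0,1/2)$. Let $\Lambda\ge\delta/2$ bound all $\|(F^p)'\|$ on $K'$, and let $\omega$ be a common nondecreasing modulus of continuity of these derivatives on $K'$. For $z\in K\setminus Z$, set

$$R(z):=\min\Big\{\frac12,\ \frac{\delta\sqrt{f(z)}}{2\Lambda}\Big\}\le\sqrt{f(z)},\qquad E(t):=q\,\omega(t)\,t. \tag{3.3}$$

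If the derivatives $(F^p)'$, $p\in\mathcal A_\delta(z)$, are Lipschitz-continuous on $B(z,R(z))$ with constant $L$, we may take $E(t):=Lt^2$ instead. We call this the *Lipschitz case*. In both cases $E$ is nondecreasing, $E(t)=o(t)$ as $t\to0+$, and

$$|f_S(z+\zeta)-\ell_S(\zeta)|\le E(\|\zeta\|)\quad\text{for }S\in\mathcal S(z),\ \|\zeta\|\le R(z). \tag{3.4}$$

**Proposition 3.1** *Let $z\in K\setminus Z$ and $x\in\Omega\cap B(z,R(z))$. Then some $S\in\mathcal S(z)$ satisfies*

$$f_S(x)=f(x),\qquad f(y)\le f_S(y)+E(\|y-x\|)\quad\text{for all }y\in\Omega\cap B(z,R(z)). \tag{3.5}$$

*For this $S$, and for all $\zeta$ with $z+\zeta\in\Omega$ and $\|\zeta\|\le R(z)$,*

$$\mu_S(x-z)\le\mu(x-z)+E(\|x-z\|), \tag{3.6}$$

$$\mu(\zeta)\le\mu_S(\zeta)+E(\|\zeta\|)+E(\|z+\zeta-x\|). \tag{3.7}$$

*Proof* On a convex set, a continuous selection of finitely many $\Lambda$-Lipschitz functions is $\Lambda$-Lipschitz [19, Sect. 4.1]. Hence, for $w\in B(z,R(z))$ and $p\in\mathcal A(w)$,

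$$\|F^p(z)-F(z)\|\le\|F^p(z)-F^p(w)\|+\|F(w)-F(z)\|\le2\Lambda R(z)\le\delta\sqrt{f(z)}.$$

Thus $\mathcal A(w)\subset\mathcal A_\delta(z)$.

Under (S2), take the bundle of any $p\in\mathcal A(x)$. Then $f_S=f_p$, and (3.5) follows from (1.4).

Under (S1), note that $F_i$ is a continuous selection of $\mathcal G_i(z)$ on $B(z,R(z))$. Take

$$U_i:=\{g\in\mathcal G_i(z)\mid g(x)\le F_i(x)\},\qquad V_i:=\{g\in\mathcal G_i(z)\mid g(x)\ge F_i(x)\}.$$

These sets cover $\mathcal G_i(z)$ and have a common element, so they define a bundle $S\in\mathcal S(z)$. Moreover, $f_S(x)=\max_i|F_i(x)|=f(x)$. Lemma 3.1, applied to $F_i$ and to $-F_i$, gives

$$F_i(y)\le\max_{g\in U_i}g(y)+E(\|y-x\|),\qquad -F_i(y)\le\max_{g\in V_i}(-g(y))+E(\|y-x\|).$$

Taking the maximum over $i$ proves (3.5).

Inequalities (3.6) and (3.7) follow from (3.4) and (3.5). □

A first consequence is a finite test for B-stationarity.

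**Proposition 3.2** *Let $z\in\Omega\setminus Z$ and $r>0$, and let $\zeta^S$, $S\in\mathcal S(z)$, be trial steps of radius $r$. Then $z$ is B-stationary if and only if $f'(z;\zeta^S)\ge0$ for all $S\in\mathcal S(z)$.*

*Proof* Necessity holds because $\zeta^S\in T_\Omega(z)$.

Suppose now that $f'(z;d)<0$ for some $d\in T_\Omega(z)$. Apply Proposition 3.1 with $K=\{z\}$ to the points $x^j:=z+t_jd$, where $t_j\to0+$. After passing to a subsequence, one bundle $S$ serves for all $j$. Letting $j\to\infty$ in (3.5) gives

$$f_S(z)=f(z),\qquad f(y)\le f_S(y)+E(2\|y-z\|)\quad\text{for all }y\in\Omega\cap B(z,R(z)).$$

By (3.6), we have $\mu_S(t_jd)<f(z)$ for large $j$. Therefore $\ell_S(\zeta^S)\le\mu_S(\zeta^S)<f(z)=\ell_S(0)$. By (3.4) and the convexity of $\ell_S$,

$$f(z+t\zeta^S)\le\ell_S(t\zeta^S)+o(t)\le f(z)-t\big(f(z)-\ell_S(\zeta^S)\big)+o(t)$$

as $t\to0+$. Hence $f'(z;\zeta^S)<0$. □

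Up to a higher-order term, a best trial step achieves half of the largest decrease of $f$ available in the ball.

**Theorem 3.1** *Let $z\in K\setminus Z$ and $0<r\le R(z)$, and let $\zeta$ be a best trial step of radius $r$. Then, for all $x\in\Omega\cap B(z,r)$,*

$$f(z)-f(z+\zeta)\ge\tfrac12\big(f(z)-f(x)\big)-2E(r)-E(2r).$$

*In the Lipschitz case, $2E(r)+E(2r)=6Lr^2$.*

*Proof* It suffices to consider a minimizer $x$ of $f$ on $\Omega\cap B(z,r)$. Since $0\le f(x)\le f(z)$ and $r\le1/2$, we have $\mu(x-z)\le(f(x)+f(z))/2$. Take $S$ from Proposition 3.1. By (3.7), the optimality of $\zeta^S$, and (3.6),

$$f(z+\zeta)\le\mu(\zeta)\le\mu(\zeta^S)\le\mu_S(x-z)+E(r)+E(2r)\le\mu(x-z)+2E(r)+E(2r).$$

The assertion follows. □

Near a solution there is a sharper estimate.

**Theorem 3.2** *Let $\bar z\in Z$, let the selections $F^p$, $p\in\mathcal A(\bar z)$, have Lipschitz-continuous derivatives near $\bar z$, and let (1.5) hold with $\nu\in(3/4,1]$. Then there is $C>0$ such that, for all $z\in\Omega\setminus Z$ close enough to $\bar z$, every best trial step $\zeta$ of radius $\sqrt{f(z)}$ satisfies*

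$$\mu(\zeta)\le Cf(z)^{4\nu-2}.$$

*Proof* Take $K:=\Omega\cap B(\bar z,1)$. As $z\to\bar z$, we have $f(z)\to0$. Thus, for $z$ near $\bar z$, we have $f(z)\le1$, $\mathcal A_\delta(z)\subset\mathcal A(\bar z)$, and $R(z)=\delta\sqrt{f(z)}/(2\Lambda)$. The Lipschitz case applies, with $L$ independent of $z$.

Let $x$ be a point of $Z$ nearest to $z$. For $z$ near $\bar z$, we have $\|x-z\|\le\kappa f(z)^\nu\le R(z)$. Take $S$ from Proposition 3.1 and put $\Gamma:=\kappa+L\kappa^2$. Since $f(x)=0$, inequality (3.6) gives

$$\mu_S(\zeta^S)\le\mu_S(x-z)\le\kappa f(z)^{1+\nu}+L\kappa^2f(z)^{2\nu}\le\Gamma f(z)^{2\nu}.$$

In particular, $\|\zeta^S\|\le\Gamma f(z)^{2\nu-1}$. As $2\nu-1>1/2$, this is at most $R(z)$ for $z$ near $\bar z$. Also $\|z+\zeta^S-x\|\le(\Gamma+\kappa)f(z)^{2\nu-1}$. Now (3.7) yields

$$\mu(\zeta)\le\mu(\zeta^S)\le\Gamma f(z)^{2\nu}+L\big(\Gamma^2+(\Gamma+\kappa)^2\big)f(z)^{4\nu-2}.$$

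Since $2\nu\ge4\nu-2$, the proof is complete. □

## 4 An LP-Newton method with an escape procedure based on bundles

The algorithm first tries the full LP-Newton step. If that step is not good enough, it computes trial steps of decreasing radius. In iteration $k$, the function $\mu$ and the trial steps refer to $z=z^k$.

**Algorithm 4.1** Choose $\delta>0$, $\sigma\in(0,1)$, $\theta\in(0,1)$, $\tau\in[3/2,2]$, and one of the rules (S1), (S2). Take $z^0\in\Omega$ and $k:=0$.

1. If $z^k\in Z$, stop. Otherwise, set $r:=\sqrt{f(z^k)}$.
2. Compute $\zeta$ from (1.3) with $z=z^k$. Go to step 5 if
$$\mu(\zeta)\le\min\{(1-\sigma)f(z^k),\ f(z^k)^\tau\}. \tag{4.1}$$
3. Compute trial steps $\zeta^S$, $S\in\mathcal S(z^k)$, of radius $r$, and let $\zeta$ be a best one. Go to step 5 if
$$f(z^k+\zeta)\le f(z^k)-\sigma r^2. \tag{4.2}$$
4. If $f'(z^k;\zeta^S)\ge0$ for all $S\in\mathcal S(z^k)$, stop. Otherwise, replace $r$ by $\theta r$ and return to step 3.
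5. Put $r_k:=r$ and $z^{k+1}:=z^k+\zeta$. Replace $k$ by $k+1$ and return to step 1.

We call iteration $k$ *completed* if it reaches step 5. Every completed iteration satisfies

$$z^{k+1}\in\Omega,\qquad\|z^{k+1}-z^k\|\le r_k,\qquad f(z^{k+1})\le f(z^k)-\sigma r_k^2. \tag{4.3}$$

For steps accepted by (4.2), this is immediate. For steps accepted by (4.1), use $r_k^2=f(z^k)$ and the inequality $\min\{(1-\sigma)t,t^\tau\}\le t^{3/2}$ for $t>0$. Summing over the completed iterations gives

$$\sum_k r_k^2\le f(z^0)/\sigma. \tag{4.4}$$

*Remark 4.1* (i) One pass through step 3 solves at most $q$ LPs under (S2), and at most $\prod_{i=1}^m\big(3^{q_i(z^k)}-2^{q_i(z^k)}\big)$ under (S1). A component with only one nearly active selection contributes the factor 1. An iteration may need several passes, whereas an iteration in [8] solves at most $q$ LPs in total.

(ii) Without (1.4), exponential growth is unavoidable for any deterministic test of B-stationarity that learns $F$ through values and directional derivatives. On $\Omega=[-1,1]^n$, consider the constant function 1 and the functions

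$$z\mapsto 1+\min\{0,\max_i s_iz_i\},\qquad s\in\{-1,1\}^n.$$

All are continuous selections of the same $2n+1$ functions $1$ and $1\pm z_i$. The origin is B-stationary only for the constant one. Each of the others differs from it only on its own open orthant, so one query can exclude at most one $s$. Hence $2^n$ queries are needed.

(iii) Directional derivatives occur only in the stopping test, which by Proposition 3.2 need only be made once per iteration. Under (1.4), they are given by $f'(z;\zeta)=\min_{p\in\mathcal A(z)}f_p'(z;\zeta)$ for $\zeta\in T_\Omega(z)$. If the test is omitted, the next proof shows that the inner loop can be infinite only at a B-stationary point.

Our main result is the following.

**Theorem 4.1** *Let $F$ be any $PC^1$-mapping and $\Omega$ any nonempty polyhedron. For every $z^0\in\Omega$, each iteration of Algorithm 4.1 solves finitely many LPs. The algorithm either stops at a B-stationary point or generates an infinite sequence every accumulation point of which is B-stationary.*

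*Proof* Let $\bar z\in\Omega$ be a point that is not B-stationary. Then $f(\bar z)>0$, and $f'(\bar z;d)=-a<0$ for some $d\in T_\Omega(\bar z)$ with $\|d\|=1$. Take $K:=\Omega\cap B(\bar z,1)$ in (3.3). Since $E(t)=o(t)$, we can fix $s\in(0,\theta R(\bar z)]$ so small that $x:=\bar z+(s/2)d$ lies in $\Omega$ and

$$f(x)\le f(\bar z)-\frac{as}4,\qquad \frac{as}8-2E(s/\theta)-E(2s/\theta)\ge\frac{\sigma s^2}{\theta^2}.$$

Consider an iterate with

$$\|z^k-\bar z\|\le s/2\quad\text{and}\quad f(z^k)\ge f(\bar z). \tag{4.5}$$

Then $z^k\in K$, and $\sqrt{f(z^k)}\ge R(z^k)\ge R(\bar z)\ge s/\theta$. Hence one of the radii $r=\theta^l\sqrt{f(z^k)}$, $l=0,1,\dots$, lies in $[s,s/\theta]$. For this radius, $\|x-z^k\|\le r\le R(z^k)$. By Theorem 3.1, a best trial step $\zeta$ of radius $r$ satisfies

$$f(z^k)-f(z^k+\zeta)\ge\frac{as}8-2E(r)-E(2r)\ge\sigma r^2 .$$

Thus, under (4.5), iteration $k$ never reduces the radius below $s$.

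Taking $\bar z=z^k$ shows that the inner loop is finite whenever $z^k$ is not B-stationary. If $z^k$ is B-stationary, step 3 is executed at most once, by Proposition 3.2. The same proposition shows that a stop in step 4 occurs only at a B-stationary point. A stop in step 1 occurs at a solution, which is B-stationary.

Finally, let the sequence be infinite, and suppose that an accumulation point $\bar z$ is not B-stationary. The values $f(z^k)$ decrease to $f(\bar z)$, so (4.5) holds for infinitely many $k$. For these indices $r_k\ge s$, contradicting (4.4). □

To quantify this result, define for $M>0$ and $z\in\Omega$

$$\Psi_M(z):=\sup_{x\in\Omega}\big\{f(z)-f(x)-M\|x-z\|^2\big\}\ge0 .$$

This is the gap between $f$ and an envelope of Moreau type. The equality $\Psi_M(z)=0$ implies B-stationarity. Moreover, $\Psi_M$ is lower semicontinuous, so any limit of points along which $\Psi_M$ tends to zero is B-stationary. Example 2.1 shows that $|\Delta|$ lacks this property.

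If $\Omega=\mathbb R^n$ and $f$ has an $L$-Lipschitz derivative, then $\Psi_M(z)\ge\|f'(z)\|^2/(4M+2L)$. The condition $\Psi_M(z)\le\varepsilon^2$ thus corresponds to a gradient of size $O(\varepsilon)$.

**Lemma 4.1** *Assume that the selections have locally Lipschitz-continuous derivatives. Let $K\subset\Omega$ be compact, let $K'$ and $\Lambda$ be as in Sect. 3, and let $L$ be a common Lipschitz constant of the derivatives on $K'$. Put*

$$M:=\theta^{-2}\max\big\{12L+2\sigma,\ 4\Lambda^2/\delta^2,\ 4f(z^0)\big\}. \tag{4.6}$$

*Then every completed iteration with $z^k\in K$ satisfies $\Psi_M(z^k)\le Mr_k^2$.*

*Proof* Fix $x\in\Omega$ and put $s:=\max\{\|x-z^k\|,r_k\}$. It suffices to show that $f(z^k)-f(x)\le Ms^2$. If $s^2\ge f(z^k)$, this holds because $M\ge1$.

Otherwise, let $r$ be the smallest of the radii $\theta^l\sqrt{f(z^k)}$, $l\ge0$, that exceeds $s$. Then $r\le s/\theta$. Since $r>r_k$, this radius was tried in step 3 and rejected.

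If $r\le R(z^k)$, Theorem 3.1 and the failure of (4.2) give

$$f(z^k)-f(x)\le(12L+2\sigma)r^2.$$

If $r>R(z^k)$, then (3.3) and $f(z^k)\le f(z^0)$ give

$$f(z^k)-f(x)\le f(z^k)\le\max\{4f(z^0),\,4\Lambda^2/\delta^2\}\,r^2.$$

In both cases, $f(z^k)-f(x)\le M\theta^2r^2\le Ms^2$. □

**Theorem 4.2** *Assume that the selections have locally Lipschitz-continuous derivatives and that all iterates lie in a compact set $K\subset\Omega$. Let $M$ be given by (4.6), and let $N$ bound the cardinalities of the families $\mathcal S(z^k)$. Then, for every $\varepsilon>0$, at most*

$$\frac{Mf(z^0)}{\sigma\varepsilon^2}$$

*completed iterations have $\Psi_M(z^k)>\varepsilon^2$. Each of them solves at most*

$$1+N\Big(1+\log_{1/\theta}\frac{\sqrt{Mf(z^0)}}{\varepsilon}\Big)$$

*LPs. In particular, an iterate that is B-stationary or satisfies $\Psi_M(z^k)\le\varepsilon^2$ is reached within $O(\varepsilon^{-2})$ iterations and $O(N\varepsilon^{-2}\log(1/\varepsilon))$ LPs, as $\varepsilon\to0+$.*

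*Proof* By Lemma 4.1, each iteration in question has $r_k>\varepsilon/\sqrt M$. The first bound follows from (4.4).

If such an iteration reduces the radius $l$ times, it solves at most $1+N(l+1)$ LPs. Since $\varepsilon/\sqrt M<r_k\le\theta^l\sqrt{f(z^0)}$, the second bound follows. The last assertion follows because the algorithm can stop only at a B-stationary point. □

If the level set $\{z\in\Omega\mid f(z)\le f(z^0)\}$ is bounded, it can serve as $K$. The bound on the number of iterations has no explicit dependence on $n$, $m$ or $q$.

We turn to convergence of the whole sequence. In the next inequality and proof, $|\cdot|$ is the Euclidean norm and $\partial$ is the limiting subdifferential. Let $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be subanalytic, with closed domain, and continuous on its domain. For each $\bar z\in\operatorname{dom}\phi$, there are $c>0$ and $\beta\in[1/2,1)$ such that

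$$|\phi(x)-\phi(\bar z)|^\beta\le c|v|\quad\text{for all }x\in\operatorname{dom}\phi\text{ near }\bar z\text{ and all }v\in\partial\phi(x). \tag{4.7}$$

For $0\in\partial\phi(\bar z)$, this is the Łojasiewicz inequality of [3, Theorem 3.1], in which the exponent may always be increased. For $0\notin\partial\phi(\bar z)$, it holds because the subgradients are bounded away from zero near $\bar z$.

**Theorem 4.3** *Assume that each selection is real-analytic or semialgebraic and has a locally Lipschitz-continuous derivative. If Algorithm 4.1 generates an infinite sequence with an accumulation point $\bar z$, then $\sum_k\|z^{k+1}-z^k\|<\infty$, and the sequence converges to the B-stationary point $\bar z$.*

*Proof* For a bundle $S$, let $\phi_S$ equal $f_S$ on $\Omega$ and $+\infty$ elsewhere. Its graph is semianalytic, so (4.7) applies. There are finitely many bundles. We can therefore choose $c$, $\beta$ and $\eta\in(0,1]$ such that, on $B(\bar z,2\eta)$, inequality (4.7) holds for every $\phi_S$, and $f_S(x)=f(x)$ is possible only if $f_S(\bar z)=f(\bar z)$.

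Let $M$ correspond to $K:=\Omega\cap B(\bar z,1)$, and put $e_k:=f(z^k)-f(\bar z)$. The numbers $e_k$ are positive and decrease to zero. Consider an index $k$ with

$$\|z^k-\bar z\|\le\eta\quad\text{and}\quad r_k\le\eta. \tag{4.8}$$

Let $x^k$ minimize the coercive function $f+2M|\cdot-z^k|^2$ on $\Omega$. By Lemma 4.1,

$$2M|x^k-z^k|^2\le f(z^k)-f(x^k)\le M|x^k-z^k|^2+Mr_k^2 .$$

Hence

$$|x^k-z^k|\le r_k,\qquad f(z^k)-f(x^k)\le2Mr_k^2. \tag{4.9}$$

Let $S$ consist of all functions $g=\pm F_i^p$ with $g(x^k)\le f(x^k)$. Since $f$ is a continuous selection of the functions $\pm F_i^p$, we have $f_S(x^k)=f(x^k)$. Lemma 3.1 gives $f(y)\le f_S(y)+O(|y-x^k|^2)$. Together with the minimality of $x^k$, this shows that

$$f_S(y)\ge f_S(x^k)+4M(z^k-x^k)^\top(y-x^k)-O(|y-x^k|^2)$$

as $y\to x^k$ in $\Omega$. Thus $4M(z^k-x^k)\in\partial\phi_S(x^k)$.

Since $x^k\in B(\bar z,2\eta)$, we have $f_S(\bar z)=f(\bar z)$. From (4.7) and (4.9),

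$$e_k\le(4cMr_k)^{1/\beta}+2Mr_k^2 .$$

As $r_k\le1$ and $1/\beta\le2$, it follows that $e_k^\beta\le c_1r_k$, with $c_1$ independent of $k$. Put $c_2:=c_1/(\sigma(1-\beta))$. By (4.3) and the concavity of $t\mapsto t^{1-\beta}$,

$$\|z^{k+1}-z^k\|\le r_k\le\frac{c_1r_k^2}{e_k^\beta}\le\frac{c_1}\sigma\,\frac{e_k-e_{k+1}}{e_k^\beta}\le c_2\big(e_k^{1-\beta}-e_{k+1}^{1-\beta}\big). \tag{4.10}$$

By (4.4), and because $\bar z$ is an accumulation point, there is $k_0$ such that $r_k\le\eta$ for all $k\ge k_0$ and $\|z^{k_0}-\bar z\|+c_2e_{k_0}^{1-\beta}\le\eta$. Induction with (4.10) shows that (4.8) holds for all $k\ge k_0$. Summing (4.10) proves that the sequence has finite length, so it converges to $\bar z$. This point is B-stationary by Theorem 4.1. □

Our last theorem gives the local rate.

**Theorem 4.4** *Let $\bar z\in Z$, let the selections $F^p$, $p\in\mathcal A(\bar z)$, have Lipschitz-continuous derivatives near $\bar z$, and let (1.5) hold with $\nu\in(3/4,1]$. Put $\lambda:=\min\{\tau,4\nu-2\}>1$.*

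*If an iterate of Algorithm 4.1 is close enough to $\bar z$, then the radius is never reduced from that iteration on. The algorithm either stops at a solution or generates a sequence converging to some $\hat z\in Z$, with*

$$f(z^{k+1})=O\big(f(z^k)^\lambda\big).$$

*For an infinite sequence and $\nu=1$, the following also hold.*

(a) *If $\tau=2$, then $\{z^k\}$ converges Q-quadratically.*

(b) *If $\tau<2$, condition (1.4) holds, and $\gamma(\cdot)$ is bounded above on $\Omega\setminus Z$ near $\bar z$, then each iteration eventually solves only the LP (1.3), and $\{z^k\}$ converges Q-quadratically.*

*Proof* Let $z^k\in\Omega\setminus Z$ be near $\bar z$. Either (4.1) holds, or Theorem 3.2 applies to the first pass through step 3. In the latter case, $f(z^k+\zeta)\le Cf(z^k)^{4\nu-2}\le(1-\sigma)f(z^k)$. This is (4.2) for $r=\sqrt{f(z^k)}$, so step 4 is not reached.

In both cases the accepted step satisfies $\mu(\zeta)\le C_1f(z^k)^\lambda$, where $C_1:=\max\{1,C\}$. Thus there is $\eta>0$ such that, for $z^k\in B(\bar z,\eta)\setminus Z$,

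$$f(z^{k+1})\le C_1f(z^k)^\lambda\le\tfrac12f(z^k),\qquad\|z^{k+1}-z^k\|\le C_1f(z^k)^{\lambda-1}. \tag{4.11}$$

Put $C_2:=C_1/(1-2^{1-\lambda})$. Suppose that

$$\|z^{k_0}-\bar z\|+C_2f(z^{k_0})^{\lambda-1}\le\eta,$$

as is the case when $z^{k_0}$ is close enough to $\bar z$. By (4.11) and induction, all later iterates lie in $B(\bar z,\eta)$. If the algorithm does not stop in step 1, they converge to some $\hat z\in Z$, and

$$\|z^k-\hat z\|\le C_2f(z^k)^{\lambda-1}\quad\text{for all }k\ge k_0.$$

In case (a), we have $\lambda=2$. The local Lipschitz continuity of $f$ gives

$$\|z^{k+1}-\hat z\|\le C_2f(z^{k+1})\le C_1C_2f(z^k)^2=O(\|z^k-\hat z\|^2).$$

In case (b), let $\zeta$ come from (1.3) at $z\in\Omega\setminus Z$ near $\bar z$, with $G(z)=(F^p)'(z)$ and $p\in\mathcal A(z)\subset\mathcal A(\bar z)$. Then $\|\zeta\|\le\gamma(z)f(z)=O(f(z))$. By (1.4),

$$f(z+\zeta)\le f_p(z+\zeta)\le\gamma(z)f(z)^2+O(\|\zeta\|^2)=O(f(z)^2).$$

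Hence $\mu(\zeta)=O(f(z)^2)$. Since $\tau<2$, test (4.1) is passed near $\bar z$. After adjusting $C_1$ and $\eta$, we obtain (4.11) with $\lambda$ replaced by 2, and the argument for (a) applies. □

The hypotheses of the local result [8, Theorem 4.3] imply those of (a) or (b), according to the value of $\tau$. Its quadratic rate is therefore retained for every admissible $\tau$. Part (a) needs neither (1.4) nor a bound on $\gamma(\cdot)$, but it may use one pass through step 3 in each iteration.

We close by returning to the examples of Sect. 2.

*Example 4.1* In Example 2.1, condition (1.4) implies that a B-stationary point is stationary for every active selection. Both selections are convex, and their unique minimizers on $\Omega$ are $(0,0)$ and $(0,1)$. The origin is not B-stationary, so the solution $(0,1)$ is the only B-stationary point. Since $\Omega$ is compact, Theorem 4.1 shows that Algorithm 4.1 stops at or converges to this solution from every starting point.

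In Example 2.2, Theorem 4.4(a) applies. With $\tau=2$ and any starting point in $\Omega$ near the origin, the algorithm reaches a solution or converges to one Q-quadratically.

In Example 2.3, one of the directions $(0,\pm1)$ is a direction of descent at every point outside $Z$. Hence Algorithm 4.1 with rule (S1) leaves the origin, and it can stop or accumulate only at solutions.

The results of this paper are theoretical, and we have not tested the algorithm numerically. Its practical cost will depend mainly on the number of components with several nearly active selections, which is governed by $\delta$.
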